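# The Clearer the Safer: Jury Theorems for the Winning Margin of Independent Approval Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jury theorems for approval voting say how many agents should be consulted, and the answer grows with the number of alternatives. We ask instead what the observed lead of the winner certifies. Assume that the agents' ballots are independent and that, on average over the agents, the true alternative is approved with a probability at least $\Delta p$ higher than any other. We prove that a wrong alternative beats the runner-up by $t$ or more votes with probability at most $\big(\frac{1-\Delta p}{1+\Delta p}\big)^{t-2}$, whatever the numbers of agents and alternatives. The base is optimal, and it is the one in Condorcet's formula for two alternatives and identical voters. Even for $\Delta p=0$, we show that a wrong alternative beats every rival in a pairwise sign test with statistic above $z\ge10$ with probability at most $14e^{-z^2/32}$. Such tests therefore need no correction that grows with the number of alternatives. Both results fail if independence is assumed only for each alternative separately, although that assumption suffices for the generalized jury theorem of Karge and Rudolph.

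## 1 Introduction

Someone who fuses the beliefs of several sources by voting faces two questions. Before the vote: how many sources are needed to find the truth? After the vote: is this result clear enough to be trusted? The Condorcet Jury Theorem (CJT) and its generalizations address the first question. This paper is about the second. We begin with the results closest to ours.

**Condorcet's Formula.** In the classical setting there are two alternatives. Each agent independently picks one, and is right with probability $(1+\Delta p)/2$.

**Theorem 1** (Condorcet 1785; see List 2004). *In the classical setting, a tally in which the wrong alternative leads by $t$ votes is $\big(\frac{1-\Delta p}{1+\Delta p}\big)^t$ times as probable as its mirror image. In particular, this number bounds the probability that the wrong alternative wins by at least $t$ votes.*

The number of agents plays no role here. The argument, however, rests on a symmetry that requires two alternatives and identical agents.

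**Many Alternatives and Unequal Agents.** The CJT has been extended to unequal competence (Owen, Grofman, and Feld 1989), to plurality voting (List and Goodin 2001), and to approval voting (Everaere, Konieczny, and Marquis 2010). The following result unifies these extensions.

**Theorem 2** (Karge and Rudolph 2022). *Let $n$ agents vote on $m$ alternatives. Suppose that the approvals of each single alternative are independent across agents, and that the average approval probability of the truth exceeds every other by at least $\Delta p>0$. Then approval voting elects the truth with probability at least $1-2(m-1)e^{-n\Delta p^2/2}$.*

Dependence on $m$ is unavoidable in such a guarantee, since among sufficiently many wrong alternatives one will be lucky. One might expect the margin needed to trust a winner to grow with $m$ for the same reason.

**Verifying a Winner.** In several parametric models it does not. Gutmann and Maymin (1987) showed this for independent samples from suitable location families. Hung and Fithian (2019) did so for a class of exponential families that includes the multinomial, and hence homogeneous plurality voting. For Gaussian data the picture is complete.

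**Theorem 3** (Sood 2025). *Observe a Gaussian vector with known covariance and no perfectly correlated coordinates. Declare that the largest coordinate has the largest mean if it beats every other coordinate in a two-sided test of level $\alpha$. A false declaration then has probability at most $\alpha$.*

Normal approximation does not carry this over to belief fusion, where $m$ may be exponential in $n$ and the scores may be far from Gaussian. Nonparametric methods proceed differently. They correct for the competitive candidates (Zrnic and Fithian 2024), use pairwise Bernstein bounds or Rademacher complexities (*Inferring the Winner among Dependent Binomials* 2026), or split the sample to obtain asymptotic validity in any dimension (Kim and Ramdas 2025).

It is also known that a large margin makes the winner stable under changes of a few ballots (Thakurta and Smith 2013), and that suitably stable selections generalize (Dwork et al. 2015). This reasoning, or concentration of measure, suggests that margins of order $\sqrt n$ are safe. It does not identify the exact rate, and it does not cover the much smaller margins that a sign test can accept.

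**Our Contribution.** We keep the reliability assumption of Theorem 2 and require whole ballots to be independent across agents. Competence may be unequal, and the approvals within a ballot may be correlated in any way.

- The error bound of Theorem 1 survives for all $n$ and $m$, at the price of two votes (Theorem 4). Its base cannot be improved.
- Pairwise sign tests of the winner against all rivals have an error bound that is free of $n$ and $m$ (Theorem 5). Apart from its constants, which we do not claim to be sharp, this is a finite-sample, distribution-free counterpart of the error bound in Theorem 3.
- Under the weaker independence of Theorem 2, a wrong alternative can win by a landslide with probability close to one (Theorem 6). Both notions of independence support the CJT, but only the stronger one makes a margin meaningful regardless of $m$.

To our knowledge, all three results are new.

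## 2 Motivational Scenario

Consider a water network with 200 pipes, each of which may be leaking, so that there are $m=2^{200}$ possible worlds. Every monitoring unit reports a propositional formula and thereby approves the models of that formula. Suppose that $\Delta p=0.5$ is guaranteed. For a success probability of $0.99$, Theorem 2 asks for more than 1,150 units.

Now suppose that only 60 independent units are available, and that one world receives seven more approvals than every other. Theorem 2 says nothing about this outcome. We will show that the policy of acting on a margin of at least seven leads to a wrong action with probability below $0.005$. This holds for any number of units and any number of pipes.

The same model describes a benchmark. The alternatives are fixed classifiers, and each independent test item approves those that label it correctly. Good classifiers agree on most items, so their scores are close. A lead should then be measured against the number of items on which two classifiers differ, which is what a sign test does.

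## 3 Preliminaries

**Probability Theory.** A sum of independent Bernoulli variables has a log-concave probability mass function. We use two standard tail bounds.

- Cantelli (1928): $\mathbb P(Y-\mathbb EY\ge\lambda)\le \operatorname{Var}Y/(\operatorname{Var}Y+\lambda^2)$ for $\lambda>0$.
- Hoeffding (1963): if $Y$ is a sum of independent terms confined to intervals of lengths $w_i$, then $\mathbb P(Y-\mathbb EY\ge\lambda)\le\exp(-2\lambda^2/\sum_i w_i^2)$ for $\lambda>0$.

We also need the following two results.

**Lemma 1** (Hoeffding 1956). *If $S$ is a sum of $n$ independent Bernoulli variables with $\mathbb ES=np$, and $h$ is convex, then $\mathbb Eh(S)\le\mathbb Eh(\mathrm{Bin}(n,p))$.*

**Lemma 2** (Talagrand 1988). *Let $\sigma$ be uniform on $\{-1,1\}^k$ and let $A$ be a nonempty subset. Then $\mathbb E\exp\big(\operatorname{dist}(\sigma,\operatorname{conv}A)^2/8\big)\le1/\mathbb P(\sigma\in A)$, where the distance is Euclidean.*

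**Voting.** Let $\mathcal W$ be a finite set of $m\ge2$ alternatives. A *profile* $V=(B_1,\dots,B_n)$ consists of one *ballot* $B_i\subseteq\mathcal W$ per agent. Let $X_i^\omega=\mathbf 1\{\omega\in B_i\}$, and let $S_\omega=\sum_iX_i^\omega$ be the *score* of $\omega$. For $\omega\ne\omega'$, the *lead* and the *disagreement* are

$$\ell_{\omega\omega'}=S_\omega-S_{\omega'},\qquad d_{\omega\omega'}=|\{i:X_i^\omega\ne X_i^{\omega'}\}|.$$

The *margin* of $\omega$ is $M_\omega=\min_{\omega'\ne\omega}\ell_{\omega\omega'}$, and $\omega$ *wins* if $M_\omega\ge1$. At most one alternative wins. Replacing one ballot changes each score by at most 1, and each lead and margin by at most 2.

## 4 Truth Tracking through Margins

**Formal Probabilistic Model.** All probabilities are conditional on the true state $\omega_*$. The other alternatives are called *wrong*. We write $S_*=S_{\omega_*}$ and $\bar p^{\,\omega}=\mathbb ES_\omega/n$.

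**Definition 1.** *For $0\le\Delta p<1$, a random profile is* $\Delta p$-group reliable *if $\bar p^{\,\omega_*}\ge\bar p^{\,\omega}+\Delta p$ for every wrong $\omega$.*

This is the notion of Karge and Rudolph, except that we allow $\Delta p=0$.

**Definition 2.** *A random profile satisfies* ballot independence *if $B_1,\dots,B_n$ are independent. It satisfies* agent approval independence *if $X_1^\omega,\dots,X_n^\omega$ are independent for each single $\omega$.*

The first property implies the second, which is the one used in Theorem 2. The first holds whenever each agent acts on a private signal and the signals are independent given the true state.

**Definition 3.** *For $z>0$, an alternative $\omega$ is* $z$-significant *if $\ell_{\omega\omega'}>z\sqrt{d_{\omega\omega'}}$ for every $\omega'\ne\omega$.*

The ratio $\ell/\sqrt d$ is the usual statistic of the sign (or McNemar) test. Since $\ell\le d$, a $z$-significant alternative satisfies

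$$d_{\omega\omega'}\ge\ell_{\omega\omega'}>z^2\quad\text{for all }\omega'\neq\omega.\tag{1}$$

**Main Results.** Let $P^{\mathrm{err}}(t)$ be the probability that some wrong alternative has margin at least $t$.

**Theorem 4** (Margin Jury Theorem). *Under ballot independence and $\Delta p$-group reliability, for all $n$, all $m$ and every integer $t\ge3$,*

$$P^{\mathrm{err}}(t)\le\min\left\{\Big(\frac{1-\Delta p}{1+\Delta p}\Big)^{t-2},\ e^{-(t-3)^2/(2n)}\right\}.$$

**Theorem 5** (Sign-Test Jury Theorem). *Under ballot independence and $0$-group reliability, for all $n$, all $m$ and every $z\ge10$, the probability that some wrong alternative is $z$-significant is at most $14e^{-z^2/32}$.*

Both theorems bound the probability of announcing a wrong winner, for an electorate fixed in advance. They do not bound the error *conditional* on a large margin, and under these assumptions no such bound exists. For example, let the truth be approved by a fixed third of the agents, and let a single rival be approved independently with probability $1/4$. Then only the rival can reach a margin above $n/3$.

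## 5 Proof of the Margin Jury Theorem

Following Gutmann and Maymin (1987), we compare the event that $\omega$ wins clearly with the event that it wins at all. The latter events are disjoint, so summing over $\omega$ costs no factor of $m$. To make the comparison, we withdraw approvals of $\omega$ one at a time.

**Withdrawing One Approval.** For $0\le q<1$ and $s\ge1$, define the nonincreasing function

$$\varphi_q(s)=\frac q{1-q}\cdot\frac{(n-s)_+}{s}.$$

**Lemma 3.** *Assume ballot independence and $\bar p^{\,\omega}\le q<1$. Then $V$ can be coupled with a random profile $V'$ that differs from it in at most one ballot and satisfies*

$$\mathbb P(V'=v)\le\varphi_q(S_\omega(v))\,\mathbb P(V=v)$$

*for every profile $v$ with $S_\omega(v)\ge1$.*

*Proof.* As $\varphi_q$ increases with $q$, we may assume $q=\bar p^{\,\omega}$. Write $X_i=X_i^\omega$, $q_i=\mathbb EX_i$, $S=S_\omega$ and $\pi_s=\mathbb P(S=s)$.

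We first modify the score. For $s\ge1$ let $T_s=\mathbb E[(S-nq)\mathbf 1\{S\ge s\}]$. Conditioning on $X_i$ in the $i$th term of $S-nq=\sum_i(X_i-q_i)$ gives

$$T_s=\sum_iq_i(1-q_i)\,\mathbb P(S-X_i=s-1)=\sum_i(1-q_i)\,\mathbb P(X_i=1,S=s).$$

The first expression shows that $T_s\ge0$, and that $T_s=0$ if $\pi_{s-1}=0$. In the second expression the two factors are oppositely ordered, because for $i\ne k$

$$\mathbb P(X_i=1,S=s)-\mathbb P(X_k=1,S=s)=(q_i-q_k)\,\mathbb P(S-X_i-X_k=s-1).$$

Chebyshev's sum inequality therefore yields

$$T_s\le(1-q)\sum_i\mathbb P(X_i=1,S=s)=(1-q)s\pi_s.$$

Hence $F_s=T_s/((1-q)s)$ lies in $[0,\pi_s]$. Given $S=s\ge1$, let $S'=s-1$ with probability $F_s/\pi_s$, using independent randomness. In all other cases let $S'=S$. For $s\ge1$ we obtain

$$\begin{aligned}\mathbb P(S'=s)&=\pi_s-F_s+F_{s+1}\\&\le\pi_s+\frac{T_{s+1}-T_s}{(1-q)s}\\&=\pi_s\Big(1-\frac{s-nq}{(1-q)s}\Big)=\varphi_q(s)\,\pi_s.\end{aligned}\tag{2}$$

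It remains to lift this to profiles. If $\pi_{s-1},\pi_s>0$, the laws of $(X_1,\dots,X_n)$ given $S=s$ and given $S=s-1$ can be coupled so as to differ in exactly one coordinate. This is a known consequence of log-concavity (cf. Efron 1965), and it follows by induction on $n$. Indeed, log-concavity of the law of $S-X_n$ gives

$$\mathbb P(X_n=1\mid S=s)\ge\mathbb P(X_n=1\mid S=s-1),$$

so the last coordinates can be coupled monotonically. If they differ, the remaining coordinates have equal sums and can be taken identical. If they agree, the induction hypothesis applies.

Given $(X_1,\dots,X_n)$, the ballots are independent and the law of $B_i$ depends only on $X_i$. The coupling thus extends to profiles by redrawing just the ballot whose indicator changes. Obtain $V'$ from $V$ in this way when $S'=S-1$, and let $V'=V$ otherwise. Given $S'=s$, the profile $V'$ has the law of $V$ given $S=s$. The claim now follows from (2). ∎

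**Withdrawing Many Approvals.** We need a bound on odds ratios. If $0<a\le b<1$ and $\delta=b-a$, then

$$\frac{a(1-b)}{b(1-a)}\le\Big(\frac{1-\delta}{1+\delta}\Big)^2.\tag{3}$$

To see this, note that the reciprocal of the left side is $(1+\frac\delta a)(1+\frac\delta{1-b})\ge\big(1+\delta/\sqrt{a(1-b)}\big)^2$, and that $\sqrt{a(1-b)}\le(1-\delta)/2$.

**Proposition 1.** *Assume ballot independence, and let $p=\bar p^{\,\omega_*}$ and $q=\max_{\omega\ne\omega_*}\bar p^{\,\omega}$ lie in $(0,1)$. If $r\ge1$ and $g\ge0$ are integers with $t=2r+g+1\le n$, then*

$$P^{\mathrm{err}}(t)\le\left[\frac{q(1-p)}{p(1-q)}\Big(\frac{n+1-g}{n+1+g}\Big)^2\right]^r.$$

*Proof.* Write $\varphi=\varphi_q$ and fix a wrong $\omega$. For $0\le k\le r$ put

$$E_k=\mathbb E\Big[\mathbf 1\{M_\omega\ge t-2k\}\prod_{j=t-2k}^{t-k-1}\varphi(S_*+j)\Big].$$

The product has $k$ factors, so $E_0=\mathbb P(M_\omega\ge t)$.

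Let $k<r$ and take $V'$ from Lemma 3. Since $M_\omega(V')\ge M_\omega(V)-2$ and $S_*(V)\ge S_*(V')-1$, monotonicity of $\varphi$ gives

$$E_k\le\mathbb E\Big[\mathbf 1\{M_\omega(V')\ge t-2k-2\}\prod_{j=t-2k-1}^{t-k-2}\varphi(S_*(V')+j)\Big].$$

Every profile $v$ contributing to the right side has $S_\omega(v)\ge S_*(v)+t-2k-2\ge1$. By Lemma 3, we may therefore replace $V'$ by $V$ at the cost of the factor $\varphi(S_*+t-2k-2)$. The result is $E_k\le E_{k+1}$.

Thus $E_0\le E_r$. The events $\{M_\omega\ge g+1\}$ are disjoint, so summing over the wrong alternatives yields

$$P^{\mathrm{err}}(t)\le\mathbb E\prod_{j=1}^r\varphi(S_*+j+g).\tag{4}$$

The wrong alternatives have now disappeared from the bound.

Let $\gamma=\big(\frac{n+1-g}{n+1+g}\big)^2$. For $x\ge1$ we have

$$\frac{(n-x-g)_+}{x+g}\le\gamma\,\frac{(n+1-x)_+}{x}.$$

This is trivial if $x+g\ge n$. Otherwise it follows from (3) with $a=\frac x{n+1}$ and $b=\frac{x+g}{n+1}$. Hence the right side of (4) is at most $\big(\frac{\gamma q}{1-q}\big)^r\,\mathbb Eh(S_*)$, where

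$$h(s)=\prod_{j=1}^r\Big(\frac{n+1}{s+j}-1\Big)_+=\binom n{s+r}\Big/\binom ns\qquad(s=0,\dots,n).$$

Each factor of $h$ is nonnegative, nonincreasing and convex, so $h$ is convex. By Lemma 1,

$$\mathbb Eh(S_*)\le\sum_s\binom n{s+r}p^s(1-p)^{n-s}\le\Big(\frac{1-p}p\Big)^r.\qquad∎$$

*Proof of Theorem 4.* Define $p$ and $q$ as in Proposition 1. If $t>n$, $q=0$ or $p=1$, then $P^{\mathrm{err}}(t)=0$. Otherwise $0<q\le p<1$, and (3) gives

$$\frac{q(1-p)}{p(1-q)}\le\Big(\frac{1-\Delta p}{1+\Delta p}\Big)^2\le1.$$

Choosing $g\in\{0,1\}$ makes $2r\ge t-2$ and proves the first bound.

The second bound is trivial for $t=3$. For $t\ge4$, choose $2r$ within distance 1 of $(t-1)/2$. Then $r\ge1$, $g\ge0$, and $2rg\ge(t-1)^2/4-1=(t-3)(t+1)/4$. Using $\frac{1-x}{1+x}\le e^{-2x}$ and $t\le n$, we get

$$P^{\mathrm{err}}(t)\le e^{-4rg/(n+1)}\le e^{-(t-3)(t+1)/(2(n+1))}\le e^{-(t-3)^2/(2n)}.\qquad∎$$

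## 6 Estimates for the Required Margin

**One Threshold for All Electorates.** Consider the rule that announces the winner if its margin is at least $t$, and otherwise suspends judgment.

**Corollary 1.** *Assume ballot independence and $\Delta p$-group reliability with $\Delta p>0$. For $0<\alpha<1$ let*

$$t=2+\Big\lceil\ln(1/\alpha)\Big/\ln\tfrac{1+\Delta p}{1-\Delta p}\Big\rceil.$$

*The rule announces a wrong alternative with probability at most $\alpha$. If $n\Delta p>t$, it announces the truth with probability at least $1-(m-1)e^{-(n\Delta p-t)^2/(2n)}$.*

*Proof.* The first claim follows from Theorem 4. For the second, apply Hoeffding's tail bound to each lead $\ell_{\omega_*\omega}$ and take a union bound. ∎

The number of alternatives thus enters only the guarantee that a verdict is reached. For $\alpha=0.01$, the threshold is 7 when $\Delta p=0.5$ and 25 when $\Delta p=0.1$. If $\Delta p$ is unknown, the second bound of Theorem 4 allows any integer $t\ge3+\sqrt{2n\ln(1/\alpha)}$.

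**Optimality.** Both rates in Theorem 4 are attained in the classical setting, to which we may add any number of alternatives that nobody approves.

Fix $\Delta p>0$, let $t$ be large, and choose $n\equiv t\pmod 2$ with $|n-t/\Delta p|\le1$. By Theorem 1,

$$P^{\mathrm{err}}(t)\ge\Big(\frac{1-\Delta p}{1+\Delta p}\Big)^t\,\mathbb P\big(S_*=\tfrac{n+t}2\big).$$

The value $(n+t)/2$ is within $1/2$ of $\mathbb ES_*$, so the last probability has order $t^{-1/2}$ by the local limit theorem. Hence the base in the first bound cannot be lowered.

For $\Delta p=0$ and $t\sim z\sqrt n$, the probability $P^{\mathrm{err}}(t)$ converges to the standard normal tail at $z$. Hence the factor $1/2$ in the second exponent cannot be raised. The same example shows that $1/32$ in Theorem 5 cannot be replaced by anything above $1/2$.

## 7 Proof of the Sign-Test Jury Theorem

Two profiles with different $z$-significant winners can be only about $z^2$ ballots apart, however large $n$ is. Concentration in Hamming distance is therefore of little use.

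Instead, we enlarge the region where each wrong alternative is significant by a factor of order $e^{z^2/32}$. Two enlarged regions can meet only where the two alternatives have unusually small disagreement, and we show that such overlaps are negligible in total. Since the enlarged regions then nearly fit side by side, the original ones must be small.

Fix $z\ge10$ and put

$$\theta=2e^{-z^2/32}<1,\qquad r=\lfloor z^2/2\rfloor.$$

**Passing to a Cube.** We symmetrize as in Vapnik and Chervonenkis (1971). Let $V^+$ and $V^-$ be independent copies of $V$. For $\sigma\in\{-1,1\}^n$, let $V^\sigma$ take its $i$th ballot from $V^+$ or $V^-$ according to the sign of $\sigma_i$. For each $\sigma$, the profiles $V^\sigma$ and $V^{-\sigma}$ are again independent copies of $V$.

Given $V^+$ and $V^-$, leads and disagreements become functions of $\sigma$. Let $\mu$ be the uniform measure on the cube. For wrong $\omega$, let $A_\omega$ be the set of all $\sigma$ such that $\omega$ is $z$-significant in $V^\sigma$ and

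$$\ell_{\omega\omega_*}(-\sigma)\le4+2\sqrt{d_{\omega\omega_*}(-\sigma)}.\tag{5}$$

**Lemma 4.** *The probability that some wrong alternative is $z$-significant is at most $\frac53\,\mathbb E\sum_{\omega\ne\omega_*}\mu(A_\omega)$.*

*Proof.* By independence of $V^\sigma$ and $V^{-\sigma}$, it suffices to show that (5) holds with probability at least $3/5$ for each fixed $\sigma$ and $\omega$. Write $\ell$ and $d$ for the two quantities in (5), and let $v=\mathbb Ed$.

Group reliability gives $\mathbb E\ell\le0$. Ballot independence gives $\operatorname{Var}\ell\le v$ and $\operatorname{Var}d\le v$. By Cantelli's inequality, each of the events $\ell>2\sqrt v$ and $d<v-2\sqrt v$ has probability at most $1/5$. Outside both events we have $\sqrt v\le1+\sqrt{1+d}\le2+\sqrt d$, and (5) follows. ∎

From now on, $V^+$ and $V^-$ are fixed. Consider a pair $\omega\ne\omega'$, and say that a ballot *distinguishes* them if it contains exactly one of the two. Let $b$ count the agents for whom both available ballots distinguish the pair. Let $c$ count those for whom exactly one does. Among the latter, let $y(\sigma)$ count the agents for whom $\sigma$ selects the distinguishing ballot.

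These quantities are symmetric in $\omega$ and $\omega'$. The functions $\ell=\ell_{\omega\omega'}$ and $y$ are affine in $\sigma$, and $y$ has mean $c/2$. With $d=d_{\omega\omega'}$ and $R=\sqrt{b+c/4}$, we have

$$d=b+y,\qquad\|\nabla\ell\|_2\le R,\qquad\|\nabla y\|_2=\sqrt c/2.\tag{6}$$

**Lemma 5.** *Every wrong $\omega$ satisfies $\mu(A_\omega)\le\theta$.*

*Proof.* Use the pair $(\omega,\omega_*)$ and put $s=z/4$. By Hoeffding's tail bound, each of the sets

$$\{\langle\nabla\ell,\sigma\rangle>sR\}\quad\text{and}\quad\{y<c/2-s\sqrt c/2\}$$

has measure at most $e^{-s^2/2}=\theta/2$. We show that they cover $A_\omega$.

Suppose that $\sigma\in A_\omega$ lies in neither set, and write $d=d(\sigma)$. By (1), $d>16s^2$. If $c\ge4s^2$, then $y(\sigma)\ge c/4$ and $R^2\le d$. Otherwise $c/4<d/16$ and $R^2\le17d/16$. In both cases $R\le1.04\sqrt d$.

Moreover $d(-\sigma)\le b+c\le4R^2$. So (5) gives

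$$z\sqrt d<\ell(\sigma)=\ell(-\sigma)+2\langle\nabla\ell,\sigma\rangle\le4+4R+zR/2.$$

Dividing by $\sqrt d>10$ yields $z<4.56+0.52z$, which contradicts $z\ge10$. ∎

**Enlarging the Regions.** We use a stopping construction in the style of Calderón and Zygmund (1952). A *block* is a subcube obtained by fixing the first $k$ coordinates, where $0\le k\le n$. Any two blocks are nested or disjoint.

For a subset $A$ of the cube, let $\mathcal Q(A)$ be the family of inclusion-maximal blocks $Q$ with $\mu(A\cap Q)\ge\theta\mu(Q)$. These blocks are disjoint and cover $A$. Let $C(A)$ be their union, and let

$$G(A)=\{\sigma\in C(A):\operatorname{dist}(\sigma,\operatorname{conv}A)\le z/2\}.$$

Finally, let $A^{+r}$ be the set of points within Hamming distance $r$ of $A$.

**Lemma 6.** *The following statements hold.*

1. *If $\mu(A)\le\theta$, then $\mu(G(A))\ge\mu(A)/(4\theta)$.*
2. *$C(A)^{+r}\subseteq C(A^{+r})$.*
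3. *If the sets $W_j$ are pairwise disjoint, then $\sum_{j,k}\mu(C(W_j)\cap C(W_k))\le2/\theta^2$.*

*Proof.* For item 1, let $Q\in\mathcal Q(A)$. Either $Q$ is the whole cube, or it is half of a block in which $A$ has density below $\theta$. So $A$ has density at most $2\theta$ in $Q$, and $\mu(C(A))\ge\mu(A)/(2\theta)$. Now apply Lemma 2 inside $Q$. By Markov's inequality, the fraction of $Q$ at distance more than $z/2$ from $\operatorname{conv}(A\cap Q)$ is at most $e^{-z^2/32}/\theta=1/2$.

For item 2, flip any fixed set of at most $r$ coordinates. This map preserves $\mu$, sends blocks to blocks, and sends $A$ into $A^{+r}$.

For item 3, disjointness gives, for every block $Q$,

$$\sum_k\ \sum_{Q'\in\mathcal Q(W_k),\,Q'\subseteq Q}\mu(Q')\le\frac1\theta\sum_k\mu(W_k\cap Q)\le\frac{\mu(Q)}\theta.\tag{7}$$

Expand the sum in item 3 into pairs of blocks, and charge each nested pair to its larger member. By (7), the sum is at most $\frac2\theta\sum_j\sum_{Q\in\mathcal Q(W_j)}\mu(Q)$. Applying (7) to the whole cube bounds this by $2/\theta^2$. ∎

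**Controlling the Overlaps.** Write $G_\omega=G(A_\omega)$ and $W_\omega=A_\omega^{+r}$. By (1), $\omega$ has margin more than $z^2-2r\ge0$ throughout $W_\omega$. Hence the sets $W_\omega$ are pairwise disjoint.

**Lemma 7.** *For distinct wrong alternatives $\omega$ and $\omega'$,*

$$\mu(G_\omega\cap G_{\omega'})\le0.7^{\,r}\,\mu\big(C(W_\omega)\cap C(W_{\omega'})\big).$$

*Proof.* Use the notation (6) for this pair, and let $H=G_\omega\cap G_{\omega'}$. We first show that

$$y(\sigma)+r\le0.41c\quad\text{for all }\sigma\in H.\tag{8}$$

Fix $\sigma\in H$. By symmetry we may assume $\ell_{\omega\omega'}(\sigma)\le0$. As $\sigma\in G_\omega$, there is a random point $\xi$ of $A_\omega$ with $\|\mathbb E\xi-\sigma\|_2\le z/2$. Since $\ell$ is affine,

$$z\,\mathbb E\sqrt{d(\xi)}<\mathbb E\ell(\xi)\le\ell(\sigma)+Rz/2\le Rz/2.$$

So $\mathbb E\sqrt{d(\xi)}<R/2$. We combine this with three lower bounds on $d(\xi)$.

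- From $d\ge b$ we get $4b<b+c/4$, and hence $R^2<c/3$.
- From $d(\xi)>z^2$ we then get $z^2<c/12$.
- From $y\le\sqrt{cd}$ we get $\mathbb Ey(\xi)<c/\sqrt{12}$.

As $y$ is affine too,

$$y(\sigma)+r\le\mathbb Ey(\xi)+\frac{z\sqrt c}4+\frac{z^2}2<\Big(\frac5{4\sqrt{12}}+\frac1{24}\Big)c<0.41c.$$

This proves (8).

Now move the mass of each $\sigma\in H$ as follows. There are $c-y(\sigma)$ coordinates whose flip increases $y$. Choose $r$ of them uniformly at random and flip them. All mass lands in $H^{+r}$. A point with $y$-value $k+r$ receives mass from at most $\binom{k+r}r$ points, each of which sends it $2^{-n}/\binom{c-k}r$. If it receives any mass, then $k+r\le0.41c$ by (8), and the total is at most

$$2^{-n}\Big(\frac{k+r}{c-k-r}\Big)^r\le2^{-n}\Big(\frac{41}{59}\Big)^r\le2^{-n}\,0.7^{\,r}.$$

Thus $\mu(H)\le0.7^r\mu(H^{+r})$. Finally, $H^{+r}\subseteq C(W_\omega)\cap C(W_{\omega'})$ by item 2 of Lemma 6. ∎

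*Proof of Theorem 5.* Let $N(\sigma)$ be the number of wrong $\omega$ with $\sigma\in G_\omega$. Every nonnegative integer satisfies $N\le1+N(N-1)/2$. Lemmas 5, 6 and 7 therefore give

$$\begin{aligned}\frac1{4\theta}\sum_{\omega\ne\omega_*}\mu(A_\omega)&\le\int N\,d\mu\\&\le1+\frac12\sum_{\omega\ne\omega'}\mu(G_\omega\cap G_{\omega'})\\&\le1+\frac{0.7^{\,r}}{\theta^2}.\end{aligned}$$

We have $r\ge z^2/2-1$ and $\ln0.7<-0.35$. The last fraction is thus at most $e^{-0.11z^2}$, which is below $0.01$. So $\sum_\omega\mu(A_\omega)\le8.08\,e^{-z^2/32}$ for all $V^+$ and $V^-$. Lemma 4 completes the proof, since $\frac53\cdot8.08<14$. ∎

The proof uses only that each ballot assigns to each ordered pair of alternatives a value in $\{-1,0,1\}$, antisymmetrically. Theorem 5 therefore also covers independent rankings with ties, provided that no alternative has a positive expected pairwise lead over the truth.

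## 8 Failure under Agent Approval Independence

The CJT holds under either notion in Definition 2. For margins, the difference between them is decisive.

**Theorem 6.** *For every even $n\ge2$ there is a $\frac14$-group reliable random profile on $m=4^n+1$ alternatives that satisfies agent approval independence and has the following property. With probability at least $1-e^{-n/8}$, one wrong alternative is approved by all agents, and every other alternative by at most half of them.*

On this event the wrong winner has margin at least $n/2$, and it is $z$-significant for every $z<\sqrt{n/2}$.

*Proof.* Let the truth be approved by exactly the first $n/2$ agents. Let $\xi\in\{0,1\}^n$ have independent coordinates of mean $1/4$, and let $L$ be the set of vectors with at most $n/2$ ones. Hoeffding's tail bound gives $\lambda:=\mathbb P(\xi\in L)\ge1-e^{-n/8}$.

Independently of $\xi$ and of each other, draw a uniformly random wrong alternative $J$, a Bernoulli variable $U$ of mean $\lambda$, and a vector $\xi'$ distributed as $\xi$ conditioned on $L$. For wrong $\omega$ set

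$$(X_1^\omega,\dots,X_n^\omega)=\begin{cases}(1,\dots,1)&\text{if }\xi\in L\text{ and }J=\omega,\\ \xi'&\text{if }\xi=(1,\dots,1)\text{ and }U=1,\\ \xi&\text{otherwise.}\end{cases}$$

Compared with the law of $\xi$, the first case moves mass $4^{-n}\mathbb P(\xi=x)$ from each $x\in L$ to the all-ones vector. The second case moves exactly this mass back. So the approvals of $\omega$ have the law of $\xi$, which gives both agent approval independence and $\frac14$-group reliability. Whenever $\xi\in L$, the alternative $J$ has score $n$ and all others have score at most $n/2$. ∎

Here the wrong winner's margin is at least $\frac14\log_2(m-1)$. Under agent approval independence alone, a safe threshold must therefore grow at least logarithmically in $m$.

## 9 Conclusion and Future Work

With independent ballots and a reliable group, a multitude of alternatives can keep the truth from winning, but it rarely produces a clear wrong winner. The probability of that event obeys Condorcet's two-alternative bound up to a shift of two votes. It also stays small, uniformly in $n$ and $m$, when leads are measured against pairwise disagreement.

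The constants in Theorem 5 are too weak for most practical uses. At level $0.05$ it requires $z\approx13.5$, and a Bonferroni correction with the nominal tail $e^{-z^2/2}$ asks for less unless $m$ exceeds about $2^{125}$. The theorem establishes that the required correction is bounded. We leave open whether the exponent $1/32$ can be raised to the Gaussian value $1/2$.

A second question concerns agents who are consulted one by one until some alternative leads by $t$. Our bounds hold for each fixed $n$ and do not directly cover this stopping rule. It would be useful to know how slowly its threshold may grow with $m$.

## References

Calderón, A. P., and Zygmund, A. 1952. On the existence of certain singular integrals. *Acta Mathematica* 88:85–139.

Cantelli, F. P. 1928. Sui confini della probabilità. *Atti del Congresso Internazionale dei Matematici* 6:47–59.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris: Imprimerie Royale.

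Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Preserving statistical validity in adaptive data analysis. In *Proceedings of STOC 2015*.

Efron, B. 1965. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36:272–279.

Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proceedings of ECAI 2010*, 621–626.

Gutmann, S., and Maymin, Z. 1987. Is the selected population the best? *Annals of Statistics* 15:456–461.

Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27:713–721.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Hung, K., and Fithian, W. 2019. Rank verification for exponential families. *Annals of Statistics* 47:758–782.

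*Inferring the Winner among Dependent Binomials*. 2026. arXiv:2612.20565.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proceedings of KR 2022*.

Kim, I., and Ramdas, A. 2025. Locally minimax optimal confidence sets for the best model. arXiv preprint.

List, C. 2004. On the significance of the absolute margin. *British Journal for the Philosophy of Science* 55:521–544.

List, C., and Goodin, R. E. 2001. Epistemic democracy: Generalizing the Condorcet jury theorem. *Journal of Political Philosophy* 9:277–306.

Owen, G.; Grofman, B.; and Feld, S. L. 1989. Proving a distribution-free generalization of the Condorcet Jury Theorem. *Mathematical Social Sciences* 17:1–16.

Sood, A. 2025. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

Talagrand, M. 1988. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proceedings of the American Mathematical Society* 104:905–909.

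Thakurta, A. G., and Smith, A. 2013. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *Proceedings of COLT 2013*.

Vapnik, V. N., and Chervonenkis, A. Y. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16:264–280.

Zrnic, T., and Fithian, W. 2024. A flexible defense against the winner's curse. arXiv:2411.18569.
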